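# An Elementary Proof of Per-Instance Unlearning by Noisy Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Sepahvand et al. (2025): noisy fine-tuning unlearns a data point in a number of steps logarithmic in that point's per-instance privacy loss. The existing proof imports a convergence theorem built on the heat flow and log-Sobolev inequalities. We replace it with one lemma, proved from two Gaussian integrals and the inequalities of Jensen and Cauchy–Schwarz. We recover the original coefficients and Rényi orders, with an explicit, dimension-free rate. We also identify an indexing slip in the published definition of the privacy loss, and prove the theorem for both the corrected and the printed definition.

## 1 Introduction

A trained model can be made to forget a data point by retraining without it, but this is often too expensive. A cheaper option is to continue training on the remaining data. When the updates are noisy, such fine-tuning has guarantees even for non-convex losses (Chien et al., 2024), and one can ask how many steps a particular point requires.

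Sepahvand et al. (2025, Cor. 4.4) bound this number by the logarithm of a *per-instance privacy loss*, which depends on the gradients of the point during training. Their argument combines two imported results: a bound on the divergence accumulated during training (Thudi et al., 2024), and a theorem that fine-tuning shrinks this divergence geometrically (Chien et al., 2024, Thm. 3.2).

The second result holds most of the difficulty. It builds on the analysis of Rényi divergence along the heat flow (Vempala & Wibisono, 2019) and tracks log-Sobolev constants across iterations. It controls these constants with a log-Sobolev inequality for mixtures (Chen et al., 2021), which in turn needs the Gaussian log-Sobolev inequality (Gross, 1975).

In this work, we show that none of these tools is needed. Add Gaussian noise to a bounded random vector, then resample the vector from its posterior. The joint law of the original and the resampled vector is within constant factors of a product law. The upper factor makes large divergences contract, and the lower factor makes small ones contract.

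We make three contributions:

- **An Elementary Contraction Lemma.** On a bounded set, Gaussian noise contracts the Rényi divergence of every order $\beta\ge2$ by a factor $1-C/(\beta-1)$, with $C$ independent of the order and the dimension (Lemma 4.1).
- **A Complete Proof of the Unlearning Bound.** We derive the convergence bound, the privacy bound and the main theorem of Sepahvand et al. The only facts about Rényi divergence that these proofs cite are data processing and monotonicity in the order.
- **A Correction to the Privacy Loss.** The printed definition omits the gradient at initialization. We show that the main theorem survives as printed, but only with a constant that depends on the instance (Section 4.3).

## 2 Related Work

**Unlearning.** Our setting is that of Chien et al. (2024) and Sepahvand et al. (2025), from whom we keep the two uses of the weak triangle inequality. Koloskova et al. (2025) certify variants of noisy fine-tuning for neural networks. Benarroch et al. (2026) calibrate the unlearning noise to individual points when the gradient map is contractive.

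**Per-Instance Differential Privacy.** Thudi et al. (2024) combine the moments of the sampled Gaussian mechanism (Mironov et al., 2019) with a composition theorem based on Hölder's inequality. Our proof of Theorem 4.4 is their argument, condensed into one recursion.

**Contraction of Divergences.** Overlap between transition laws gives contraction in total variation and hockey-stick divergence (Balle et al., 2019; Asoodeh et al., 2020). However, the total variation coefficient does not bound the Rényi one (Jin et al., 2024). Closest to our lemma is the work of Vandenbroucque et al. (2026, Thm. 13). On finite alphabets, they obtain the factor $1-e^{-\varepsilon}$ at order $\beta\geq 2$ when any two rows of the kernel are within Rényi divergence $\varepsilon$. For Gaussian rows, $\varepsilon$ is linear in $\beta$, so this gap would be exponentially small in $\beta$. The convergence bound of Sepahvand et al. needs a gap of order $1/\beta$.

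Our lemma draws on several known ideas. Posterior resampling is a standard way to study maximal correlation (see Raginsky, 2016). Comparing mixture components in pairs appears in Bardet et al. (2018) and Chen et al. (2021). Vempala & Wibisono (2019) pass to the power $\beta/2$ of a density. Combining a crude bound with a spectral gap is the principle behind the tightening of defective log-Sobolev inequalities (Rothaus, 1985).

## 3 Preliminaries and Problem Setup

For $\alpha>1$ and $h=d\mu/d\nu$, the Rényi divergence is defined by
$$e^{(\alpha-1)D_\alpha(\mu\|\nu)}=\mathbb E_\nu h^\alpha=\mathbb E_\mu h^{\alpha-1},$$
and it is infinite if $\mu\not\ll\nu$. It is nondecreasing in $\alpha$. It also satisfies *data processing*: applying the same Markov kernel to both arguments cannot increase it (van Erven & Harremoës, 2014).

We use the weak triangle inequality (Mironov, 2017):
$$D_\alpha(\mu\|\nu)\le\frac{\alpha-1/2}{\alpha-1}D_{2\alpha}(\mu\|\pi)+D_{2\alpha-1}(\pi\|\nu).\tag{1}$$
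To prove it, assume the right side is finite and apply Cauchy–Schwarz to
$$e^{(\alpha-1)D_\alpha(\mu\|\nu)}=\mathbb E_\pi\big[(d\mu/d\pi)^\alpha\,(d\pi/d\nu)^{\alpha-1}\big].$$

### 3.1 Learning and Unlearning by Noisy Gradient Descent

The weights lie in the closed ball $W\subset\mathbb R^d$ of radius $R$, with projection $\Pi$. The dataset $\mathcal D$ has $n$ points, and $g(z,w)=\nabla_w\ell(w,z)$. As in Sepahvand et al., the loss is Lipschitz, so that $\|g\|\le M$, and smooth. We need smoothness only in Section 4.3.

One step on a dataset draws a minibatch $S$, containing each point independently with probability $q\in(0,1]$, and sets
$$w\leftarrow\Pi\Big(w-\eta\sum_{z\in S}g(z,w)-\eta\sigma\xi\Big),\qquad \xi\sim N(0,I_d).\tag{2}$$
The parameters $\eta,\sigma>0$ are arbitrary, and $\eta$ absorbs the fixed batch normalization. Full-batch descent is the case $q=1$.

Fix an initial law on $W$ and a training time $T\ge1$. Let $\nu_{t,\mathcal D}$ be the law of the weights after $t$ steps on $\mathcal D$. For a retain set $\mathcal D'\subset\mathcal D$, let $\nu_{\mathcal D'}$ be the stationary law of (2) on $\mathcal D'$. Fine-tuning starts from $\nu_{T,\mathcal D}$ and takes $k$ steps on $\mathcal D'$. We write $\rho_k$ for the resulting law.

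**Definition 3.1.** Fine-tuning for $k$ steps *$(\alpha,\delta)$-unlearns* $\mathcal D\setminus\mathcal D'$ if $D_\alpha(\rho_k\|\nu_{T,\mathcal D'})\le\delta$.

Throughout, $\varepsilon_\alpha$ denotes any family of bounds on the distance of retraining from stationarity:
$$\max\{D_\alpha(\nu_{\mathcal D'}\|\nu_{T,\mathcal D'}),\,D_\alpha(\nu_{T,\mathcal D'}\|\nu_{\mathcal D'})\}\le\varepsilon_\alpha\quad\text{for all }\alpha>1.$$

## 4 Per-Instance Unlearning Analysis

We first show that fine-tuning contracts the divergence left by training, and then bound that divergence for a single data point.

### 4.1 Convergence Analysis

**Lemma 4.1.** *Let $\gamma=N(0,s^2I_d)$, and let $\mu,\nu$ be probability measures on a set of diameter at most $s\sqrt r$. Then, for all $\beta\ge2$,*
$$D_\beta(\mu*\gamma\,\|\,\nu*\gamma)\le\Big(1-\frac{C}{\beta-1}\Big)D_\beta(\mu\|\nu),\qquad C=\frac{e^{-r/4}}{r+2}.$$

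*Proof.* Draw $X\sim\nu$ and add independent noise from $\gamma$ to obtain $Y$. Given $Y$, let $X'$ be a conditionally independent copy of $X$. Write $\varphi_v$ for the density of $N(v,s^2I_d)$, and $\psi=\int\varphi_z\,\nu(dz)$ for the density of $Y$. Both $X$ and $X'$ have law $\nu$, and their joint density with respect to $\nu\otimes\nu$ is
$$J(v,v')=\int\frac{\varphi_v\varphi_{v'}}{\psi}\,dy.$$
Cauchy–Schwarz with $\int\psi=1$ gives the first bound below. Jensen's inequality $1/\psi\le\int\varphi_z^{-1}\nu(dz)$ gives the second:
$$J(v,v')\ge\Big(\int\sqrt{\varphi_v\varphi_{v'}}\,dy\Big)^2=e^{-\|v-v'\|^2/(4s^2)}\ge e^{-r/4},\tag{3}$$
$$J(v,v')\le\iint\frac{\varphi_v\varphi_{v'}}{\varphi_z}\,dy\,\nu(dz)=\int e^{\langle v-z,\,v'-z\rangle/s^2}\,\nu(dz)\le e^r.\tag{4}$$

Let $a=D_\beta(\mu\|\nu)$, which we may assume finite, and let $a'=D_\beta(\mu*\gamma\|\nu*\gamma)$. Put $h=d\mu/d\nu$, $U=h(X)^{\beta/2}$ and $U'=h(X')^{\beta/2}$. Then $\mathbb EU^2=e^{(\beta-1)a}$. Monotonicity in the order gives $\mathbb EU\le e^{(\beta/2-1)a}$, so
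$$(\mathbb EU)^2\le e^{-a}\,\mathbb EU^2.$$
The density of $\mu*\gamma$ with respect to $\nu*\gamma$, evaluated at $Y$, is $\mathbb E[h(X)\mid Y]$. Since $\beta/2\ge1$, Jensen's inequality gives
$$e^{(\beta-1)a'}=\mathbb E\big[\mathbb E[h(X)\mid Y]^\beta\big]\le\mathbb E\big[\mathbb E[U\mid Y]^2\big]=\mathbb E[UU'].$$
We bound the last term once by (4) and once by (3):
$$\mathbb E[UU']\le e^r(\mathbb EU)^2\le e^{r-a}\,\mathbb EU^2,$$
$$\mathbb E[UU']=\mathbb EU^2-\tfrac12\mathbb E(U-U')^2\le\mathbb EU^2-e^{-r/4}\operatorname{Var}U\le\big(1-e^{-r/4}(1-e^{-a})\big)\mathbb EU^2.$$
Taking logarithms, the gain $\Gamma=(\beta-1)(a-a')$ satisfies
$$\Gamma\ge a-r\qquad\text{and}\qquad\Gamma\ge e^{-r/4}(1-e^{-a})\ge\frac{e^{-r/4}\,a}{1+a}.$$
If $a\ge r+1$, the first bound gives $\Gamma\ge a/(r+1)\ge Ca$. Otherwise, the second gives $\Gamma\ge Ca$. ∎

Before noise is added, the update (2) lies in the ball of radius $R+\eta nM$. From now on we therefore fix
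$$s=\eta\sigma,\qquad r=\frac{4(R+\eta nM)^2}{\eta^2\sigma^2},\qquad C=\frac{e^{-r/4}}{r+2}.$$
This yields Corollary 4.1 of Sepahvand et al. with an explicit constant.

**Corollary 4.2.** *Let $\mathcal D'\subset\mathcal D$, and suppose $D_\alpha(\nu_{T,\mathcal D}\|\nu_{T,\mathcal D'})\le\varepsilon'_\alpha$ for all $\alpha>1$. Then, for all $\alpha>1$ and $k\ge0$,*
$$D_\alpha(\rho_k\|\nu_{T,\mathcal D'})\le\Big(\frac{2\alpha-1/2}{2\alpha-2}\,\varepsilon'_{4\alpha}+\frac{2\alpha-1}{2\alpha-2}\,\varepsilon_{4\alpha-1}\Big)e^{-Ck/(2\alpha)}+\varepsilon_{2\alpha-1}.$$

The proof (Appendix A.1) applies Lemma 4.1 once per step and inequality (1) twice.

In the full-batch case, the iteration-independent non-convex rate supplied by Chien et al. (2024, Thm. 3.2) is at most $e^{-r}/(6(r+1))$, which is smaller than our $C$. Both rates are exponentially small in $r$. Chien et al. obtain better rates under strong convexity or a good log-Sobolev constant. Those are not part of the statement proved here.

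### 4.2 Unlearning a Single Data Point

For $\beta>1$, $u\ge0$ and $Z\sim N(0,1)$, let
$$m_\beta(u)=\mathbb E\Big(1-q+q\,e^{uZ/\sigma-u^2/(2\sigma^2)}\Big)^\beta.$$
This is the $\beta$-th moment of a likelihood ratio, so it is at least $1$ and nondecreasing in $\beta$. For integer $\beta$, expanding the power gives the sum used by Sepahvand et al.:
$$m_\beta(u)=\sum_{j=0}^\beta\binom\beta j q^j(1-q)^{\beta-j}e^{u^2(j^2-j)/(2\sigma^2)}.\tag{5}$$
One may instead round non-integer orders up, as Thudi et al. do. All results below hold under either convention.

**Definition 4.3 (Per-Instance Privacy Loss).** Let $p=3T$ and $o_p(\alpha)=\frac p{p-1}\alpha-\frac1p$, with $t$-fold iterate $o_p^t$. Put
$$C_{t,\alpha}=\frac{(1-1/p)^{t+1}}{\alpha-1},\qquad f_{t,\alpha}=\big(m_{o_p^t(\alpha)}\big)^p.$$
The privacy loss of $x\in\mathcal D$ is
$$P(x,\alpha)=\sum_{t=1}^TC_{t,\alpha}\ln\mathbb E_{w\sim\nu_{T-t,\mathcal D}}\,f_{t,\alpha}(\|g(x,w)\|).$$

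Here $t$ counts backward from the end of training, as in the composition theorem from which the definition is taken (Thudi et al., 2024, Thm. 3.3). Sepahvand et al. print $\nu_{t,\mathcal D}$ in place of $\nu_{T-t,\mathcal D}$. We treat that version in Section 4.3.

**Theorem 4.4.** *Let $x\in\mathcal D$ and $\mathcal D'=\mathcal D\setminus\{x\}$. For all $\alpha>1$,*
$$D_\alpha(\nu_{T,\mathcal D}\|\nu_{T,\mathcal D'})\le\frac{P(x,\alpha)}{2T-1}\le P(x,\alpha).$$

*Proof.* Write $d_j(\beta)=D_\beta(\nu_{j,\mathcal D}\|\nu_{j,\mathcal D'})$, so that $d_0=0$. In both runs, iterate $j+1$ is the same function of the triple
$$\big(w,\quad S\setminus\{x\},\quad \mathbf 1_{x\in S}\,g(x,w)+\sigma\xi\big),$$
where $w$ is iterate $j$. The middle entry is independent of the others and has the same law in both runs. Let $h=d\nu_{j,\mathcal D}/d\nu_{j,\mathcal D'}$, which exists by induction. Evaluated on the run on $\mathcal D'$, the likelihood ratio of the triple is
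$$h(w)\Big(1-q+q\,e^{\langle g,\xi\rangle/\sigma-\|g\|^2/(2\sigma^2)}\Big),\qquad g=g(x,w).$$
Data processing and Hölder's inequality give, with expectations over $w\sim\nu_{j,\mathcal D}$,
$$e^{(\beta-1)d_{j+1}(\beta)}\le\mathbb E\big[h^{\beta-1}m_\beta(\|g\|)\big]\le\Big(\mathbb E\,h^{\frac{(\beta-1)p}{p-1}}\Big)^{\frac{p-1}p}\Big(\mathbb E\,m_\beta(\|g\|)^p\Big)^{\frac1p}.$$
Since $1+\frac{(\beta-1)p}{p-1}\le o_p(\beta)$, it follows that
$$d_{j+1}(\beta)\le d_j(o_p(\beta))+\frac{\ln\mathbb E\,m_\beta(\|g\|)^p}{p(\beta-1)}.$$
Sum this over $t=1,\dots,T$, taking $j=T-t$ and $\beta=o_p^{t-1}(\alpha)$. Because $\alpha\le\beta\le o_p^t(\alpha)$, we obtain
$$d_T(\alpha)\le\frac1{p(\alpha-1)}\sum_{t=1}^T\ln\mathbb E_{w\sim\nu_{T-t,\mathcal D}}\,f_{t,\alpha}(\|g(x,w)\|).$$
Each logarithm is nonnegative, and Bernoulli's inequality gives $(\alpha-1)C_{t,\alpha}\ge1-\frac{T+1}p=\frac{2T-1}p$. ∎

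We now obtain the main theorem (Sepahvand et al., 2025, Cor. 4.4).

**Corollary 4.5 (Main Theorem).** *Let $x\in\mathcal D$, $\mathcal D'=\mathcal D\setminus\{x\}$ and $\alpha>1$. Set*
$$A_\alpha=\frac{2\alpha}C,\qquad B_\alpha=\frac{2\alpha-1/2}{2\alpha-2},\qquad C_\alpha=\frac{2\alpha-1}{2\alpha-2}.$$
*For every $\delta>\varepsilon_{2\alpha-1}$, fine-tuning for $k\ge0$ steps $(\alpha,\delta)$-unlearns $\{x\}$ whenever*
$$k\ge A_\alpha\ln\bigg(\frac{B_\alpha P(x,4\alpha)+C_\alpha\varepsilon_{4\alpha-1}}{\delta-\varepsilon_{2\alpha-1}}\bigg).$$

*Proof.* By Theorem 4.4, we may take $\varepsilon'_{4\alpha}=P(x,4\alpha)$ in Corollary 4.2. The condition on $k$ makes the decaying term at most $\delta-\varepsilon_{2\alpha-1}$. ∎

### 4.3 Limitations of the Printed Privacy Loss

Let $P^\circ$ be the privacy loss as printed, with $\nu_{t,\mathcal D}$ in place of $\nu_{T-t,\mathcal D}$. It ignores the gradient at initialization, although the first update uses that gradient. To measure the effect, put $G_t=\mathbb E_{w\sim\nu_{t,\mathcal D}}\|g(x,w)\|^2$.

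**Proposition 4.6.**

*(a) Corollary 4.5 holds with $P^\circ$ in place of $P$ once $B_\alpha$ is multiplied by $\Lambda(1+G_0/G_1)$. Here $\Lambda$ depends only on $\alpha,q,M,\sigma,T$, and the ratio is finite under the convention $0/0=0$.*

*(b) The dependence on the instance in (a) cannot be removed, and the inequality $D_\alpha(\nu_{T,\mathcal D}\|\nu_{T,\mathcal D'})\le P^\circ(x,\alpha)$ can fail.*

The proof is in Appendix A.2. The published Corollary 4.4 chooses its constants after $\mathcal D$ and $x$, so part (a) proves it exactly as printed. Part (b) shows that the published Theorem 4.3 needs a correction to its indices.

## 5 Conclusion

We have proved the per-instance unlearning bound without the heat flow or log-Sobolev inequalities. Convergence follows from the two-sided estimate $e^{-r/4}\le J\le e^r$, which uses only bounded updates and Gaussian noise. The same argument therefore covers minibatches, clipped gradients and any constant step size.

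## References

- Asoodeh, S., Diaz, M., and Calmon, F. P. Contraction of $E_\gamma$-divergence and its applications to privacy. arXiv:2012.11035, 2020.
- Balle, B., Barthe, G., Gaboardi, M., and Geumlek, J. Privacy amplification by mixing and diffusion mechanisms. *NeurIPS*, 2019.
- Bardet, J.-B., Gozlan, N., Malrieu, F., and Zitt, P.-A. Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. *Bernoulli*, 2018.
- Benarroch, H., Atif, J., and Cappé, O. Certified per-instance unlearning using individual sensitivity bounds. arXiv:2602.15602, 2026.
- Chen, H.-B., Chewi, S., and Niles-Weed, J. Dimension-free log-Sobolev inequalities for mixture distributions. *J. Funct. Anal.*, 2021.
- Chien, E., Wang, H., Chen, Z., and Li, P. Langevin unlearning: A new perspective of noisy gradient descent for machine unlearning. *NeurIPS*, 2024.
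- Gross, L. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.
- Jin, L., Esposito, A. R., and Gastpar, M. Properties of the strong data processing constant for Rényi divergence. arXiv:2403.10656, 2024.
- Koloskova, A., Allouah, Y., Jha, A., Guerraoui, R., and Koyejo, S. Certified unlearning for neural networks. *ICML*, 2025.
- Mironov, I. Rényi differential privacy. *IEEE CSF*, 2017.
- Mironov, I., Talwar, K., and Zhang, L. Rényi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530, 2019.
- Raginsky, M. Strong data processing inequalities and $\Phi$-Sobolev inequalities for discrete channels. *IEEE Trans. Inf. Theory*, 2016.
- Rothaus, O. S. Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1985.
- Sepahvand, N. M., Thudi, A., Isik, B., Bhattacharyya, A., Papernot, N., Triantafillou, E., Roy, D. M., and Dziugaite, G. K. Leveraging per-instance privacy for machine unlearning. *ICML*, 2025. arXiv:2505.18786.
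- Thudi, A., Jia, H., Meehan, C., Shumailov, I., and Papernot, N. Gradients look alike: Sensitivity is often overestimated in DP-SGD. *USENIX Security*, 2024.
- van Erven, T. and Harremoës, P. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory*, 2014.
- Vandenbroucque, A., Esposito, A. R., and Gastpar, M. Contraction of Rényi divergences for discrete channels. arXiv:2609.34570, 2026.
- Vempala, S. and Wibisono, A. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. *NeurIPS*, 2019.

## A Proofs

### A.1 Corollary 4.2

*Proof.* A step on $\mathcal D'$ consists of a minibatch gradient update, the addition of noise, and a projection. By data processing, the first and last stages do not increase $D_{2\alpha}$. By Lemma 4.1, the middle stage multiplies it by at most $1-C/(2\alpha-1)\le e^{-C/(2\alpha)}$. Since $\nu_{\mathcal D'}$ is stationary,
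$$D_{2\alpha}(\rho_k\|\nu_{\mathcal D'})\le e^{-Ck/(2\alpha)}D_{2\alpha}(\nu_{T,\mathcal D}\|\nu_{\mathcal D'})\le e^{-Ck/(2\alpha)}\Big(\frac{2\alpha-1/2}{2\alpha-1}\,\varepsilon'_{4\alpha}+\varepsilon_{4\alpha-1}\Big),$$
where the second inequality is (1) with $\pi=\nu_{T,\mathcal D'}$. Applying (1) with $\pi=\nu_{\mathcal D'}$ gives
$$D_\alpha(\rho_k\|\nu_{T,\mathcal D'})\le\frac{2\alpha-1}{2\alpha-2}\,D_{2\alpha}(\rho_k\|\nu_{\mathcal D'})+\varepsilon_{2\alpha-1}.$$
Combining the two displays proves the claim. ∎

### A.2 Proposition 4.6

*Proof of (a).* By (5) and monotonicity, $m_\beta(u)\le e^{\lceil\beta\rceil^2u^2/(2\sigma^2)}$ for all $\beta>1$. Similarly, $m_\beta(u)\ge m_2(u)\ge1+q^2u^2/\sigma^2$ for $\beta\ge2$.

Since $\|g\|\le M$, each summand of $P(x,4\alpha)$ or $P^\circ(x,4\alpha)$ therefore lies between two positive multiples of the corresponding mean squared gradient. The multiples depend only on $\alpha,q,M,\sigma,T$. Thus
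$$P(x,4\alpha)\asymp G_0+\dots+G_{T-1},\qquad P^\circ(x,4\alpha)\asymp G_1+\dots+G_T.$$

The law $\nu_{1,\mathcal D}$ has positive density in the interior of $W$, and $g(x,\cdot)$ is continuous. So $G_1=0$ forces $g(x,\cdot)=0$ on $W$, and then every $G_t$ vanishes. In all cases,
$$P(x,4\alpha)\le\Lambda(1+G_0/G_1)\,P^\circ(x,4\alpha),$$
and Corollary 4.5 applies. If the printed index is instead read as the law entering step $t$, namely $\nu_{t-1,\mathcal D}$, the same comparison gives the factor $\Lambda$ alone. ∎

*Proof of (b).* Take $d=T=q=\eta=\sigma=R=1$ and $\mathcal D=\{z,x\}$. For $0<b<1$, let
$$g(z,w)=w,\qquad g(x,w)=\max\{b-|w|,0\},$$
and draw $w_0$ uniformly from $[-b/2,b/2]$. Both losses are $1$-Lipschitz and $1$-smooth on $W$.

A step on $\mathcal D'=\{z\}$ outputs $\Pi(-\xi)$ from any starting point. We may therefore take every $\varepsilon_\beta$ to be $0$, and this output is negative with probability $1/2$.

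On $\mathcal D$, the output $\Pi(-g(x,w_0)-\xi)$ is negative with probability at least $\Phi(b/2)$, where $\Phi$ is the standard normal distribution function. Pinsker's inequality, $D_\alpha\ge\mathrm{KL}\ge2\,\mathrm{TV}^2$, gives
$$D_\alpha(\nu_{1,\mathcal D}\|\nu_{1,\mathcal D'})\ge2\big(\Phi(b/2)-\tfrac12\big)^2=\Omega(b^2).$$

On the other hand, $\nu_{1,\mathcal D}$ has density at most $1$ on $(-1,1)$, so $0<G_1\le2b^3$. The upper bound on $m_\beta$ from part (a) then gives $P^\circ(x,\beta)=O(b^3)$ for each fixed $\beta>1$. Hence the inequality in (b) fails for small $b$.

Finally, apply the main theorem for $P^\circ$ with $k=0$ and $\delta=B_\alpha P^\circ(x,4\alpha)$. It asserts $D_\alpha(\nu_{1,\mathcal D}\|\nu_{1,\mathcal D'})\le B_\alpha P^\circ(x,4\alpha)$, which forces $B_\alpha=\Omega(1/b)$. ∎
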